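# A Nearly Cubic Lower Bound on Pure Dynamic Programming for Sparse Group Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse group hard thresholding keeps the best $s_1$ of $p$ features while using at most $s_2$ feature groups. Xiang, Yang and Ye solve it by sorting each group and running a recursion of $O(ps_1s_2)$ maxima and additions. We ask how far any such *pure dynamic program*, that is, any $(\max,+)$ circuit on sorted groups, can be shortened. Suppose that the groups have equal size, both budgets are active by a constant margin, $s_1$ features fill a constant fraction of $s_2$ groups, and $s_2\ge s_1^{\Omega(1)}$. Our main contributions are: (1) we show that the optimal size is $(p+s_1^2)s_2$, up to a factor $p^{o(1)}$; (2) we deduce that the original recursion is optimal up to this factor when $p=O(s_1)$. In particular, $p^{3-o(1)}$ operations can be necessary even for groups of size two. The lower bounds are unconditional, but they do not apply to algorithms that branch on the data. The main proof encodes the two budgets as one complex number and builds a hard distribution from the circuit by a complex plank argument.

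**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Feature selection, bi-level learning, dynamic programming, tropical circuits, lower bounds

## 1. INTRODUCTION

Features often come in groups, and an interpretable model should use few features and few groups. Xiang, Yang and Ye [19] impose both requirements directly, by projecting onto the two cardinality constraints after each gradient step. This projection is called Sparse Group Hard Thresholding (SGHT).

Formally, consider $m$ disjoint groups of $g$ features each, so that $p=mg$. Let $a_{i,r}\ge0$ be the square of the $r$th entry in group $i$ of the vector to be projected. SGHT is equivalent to the Sparse Group Subset Selection (SGSS) problem

$$\mathrm{OPT}(a)=\max\Big\{\sum_{(i,r)\in S}a_{i,r}\;:\;|S|\le s_1,\ S\text{ meets at most }s_2\text{ groups}\Big\}.\tag{1}$$

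Algorithm 3 of [19] sorts each group, forms the prefix sums $CH(i,t)=a_{i,1}+\dots+a_{i,t}$, and evaluates

$$T(i,j,k)=\max\Big\{T(i-1,j,k),\ \max_t\big[T(i-1,j-1,k-t)+CH(i,t)\big]\Big\}\tag{2}$$

in $O(ps_1s_2)$ operations. This is cubic in $p$ in the worst case.

Related research falls into two categories. The first extends dynamic programming to certain overlapping groups and proves NP-hardness for general overlaps [4, 3]. Such hardness says nothing about disjoint groups. The second models recursions like (2) as $(\max,+)$ circuits and bounds their size [11, 12], with recent results for independent set [16] and connectivity problems [15]. The usual method bounds the fraction of solutions that one gate can serve. Remark 1 below shows that for SGSS, half of any fixed distribution can be served by a circuit far smaller than (2). We are not aware of a published superlinear lower bound for SGSS.

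In this paper, we determine the optimal circuit size up to subpolynomial factors under the following conditions. Fix $0<\varepsilon\le1/2$ and assume

$$(1+\varepsilon)s_2\le m,\qquad(1+\varepsilon)s_2\le s_1,\qquad(1+\varepsilon)s_1\le gs_2.\tag{A}$$

Condition (A) is a margin of nondegeneracy: if $s_2\ge m$, $s_2\ge s_1$ or $s_1\ge gs_2$, then one constraint in (1) is redundant. Our upper and lower bounds meet when, in addition,

$$s_1\ge\varepsilon gs_2.\tag{B}$$

**MAIN RESULT.** *There is a constant $C=C(\varepsilon)$ with the following property. Put $K=2^{C\sqrt{\log s_1}}$. If* (A) *and* (B) *hold and $s_2\ge K$, then the smallest pure dynamic program for SGSS has size between*

$$(p+s_1^2)s_2/K\qquad\text{and}\qquad C(p+s_1^2)s_2\log^5p.$$

Thus, up to $p^{o(1)}$, recursion (2) can be shortened by the factor $\min\{s_1,p/s_1\}$ and by no more. For $g=2$, $s_2=m/2$ and $s_1=3m/4$, the lower bound is $p^{3-o(1)}$.

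The paper is organized as follows. Section 2 defines the model and proves the upper bound. Section 3 describes what a single node can compute. Section 4 presents the lower bounds, whose proofs are completed in the Appendix, and Section 5 concludes. For notation, $I(\cdot)$ is an indicator, $[m]=\{1,\dots,m\}$, $u(X)=\sum_{i\in X}u_i$, $\iota=\sqrt{-1}$, and $\log$ has base 2.

## 2. PURE DYNAMIC PROGRAMS

### 2.1 The Model

A *pure dynamic program* is an acyclic circuit whose sources are variables $a_{i,r}$ or real constants, and whose gates take the maximum or the sum of two children. Its size is its number of gates. It must output $\mathrm{OPT}(a)$ whenever $a$ is *sorted*, meaning $a_{i,1}\ge\dots\ge a_{i,g}\ge0$ for all $i$.

Sorting within groups is therefore free. The circuit may process groups in many orders, merge large tables, and split or reuse the features of a group. It may not subtract, take minima or branch. For example, matrix searching [2] exploits the concavity of $CH(i,\cdot)$ to speed up (2), but it branches on comparisons and lies outside the model. See [14] for other limits of the model.

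### 2.2 A Smaller Program

Our construction combines two-level color coding [6], the narrow table windows allowed by a random order [7, 9], and derandomization by a union bound [1, 13]. Let $\ell=\lceil C_0\log p\rceil$ for a large absolute constant $C_0$, and let $W=\sqrt{\ell s_2}+\ell$. Undefined table entries are omitted from maxima.

**Algorithm 1** One random trial

1. Place each group in a uniformly random bucket $q\in[s_2]$. Set $T_0(0,0)=0$.
2. For $q=1,\dots,s_2$, let $T_q$ be the entrywise maximum of the tables produced by $\ell$ independent rounds of the following:
   - Color the groups of bucket $q$ uniformly with $\ell^2$ colors, and set $T\leftarrow T_{q-1}$.
   - For each nonempty color class $\Gamma$ in turn, compute $M(t)=\max_{i\in\Gamma}CH(i,t)$ for $0\le t\le g$. Replace $T$ by the table $\max\{T(j,k),\max_t[T(j-1,k-t)+M(t)]\}$. Compute only entries with $j\le s_2$, $k\le s_1$, $|j-q|\le W$ and $|k-qs_1/s_2|\le gW$.
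3. Return $T_{s_2}(s_2,s_1)$.

**THEOREM 1.** *If $p\ge2$, $s_2\le m$ and $s_2\le s_1\le gs_2$, then SGSS has a pure dynamic program of size $O(ps_2\log^2p+g^2s_2^3\log^5p)$.*

PROOF. A *plan* is a set $J$ of exactly $s_2$ groups, with numbers $t_i\in\{0,\dots,g\}$, $i\in J$, that sum to $s_1$. Its value is $\sum_{i\in J}CH(i,t_i)$. By padding an optimal solution, we see that OPT is the largest value of a plan. A trial computes a maximum over some of the plans. It includes a given plan if the following three events occur.

- Every bucket receives at most $\ell$ groups of $J$. This fails with probability at most $s_2/\ell!$.
- For every $q$, the number of groups of $J$ in the first $q$ buckets is within $\sqrt{\ell s_2}$ of $q$, and the sum of their $t_i$ is within $g\sqrt{\ell s_2}$ of $qs_1/s_2$. By Hoeffding's inequality, this fails with probability at most $4s_2e^{-2\ell}$.
- In every bucket, some round gives distinct colors to the groups of $J$. Given the first event, this fails with probability at most $s_22^{-\ell}$.

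Each plan is thus included with probability at least $1/2$. There are at most $(2p)^{s_2}$ plans, so some collection of $\lfloor s_2\log(2p)\rfloor+1$ trials includes them all. We output the maximum of these trials.

A table has $O(g\min\{W,s_2\}^2)=O(g\ell s_2)$ entries, and a trial makes at most $s_2\ell^3$ updates with $O(g)$ gates per entry. The values $M(t)$ cost $O(\ell p)$ in total. One trial therefore has size $O(\ell p+\ell^4g^2s_2^2)$. □

**Remark 1.** Under (B), one trial has size $O((p+s_1^2)\log^4p)$ and is exact with probability at least $1/2$ on every input. For any input distribution fixed in advance, some circuit of this size is therefore exact half of the time. We obtain the additional factor $s_2$ in the lower bound by choosing the inputs after seeing the circuit.

## 3. STRUCTURE OF PROGRAMS FOR SGSS

Assume (A) and fix a pure dynamic program in which every node has a path to the output. Since OPT is positively homogeneous, scaling $a$ to infinity shows that all constants may be replaced by zero.

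Each node computes $\max_x\langle x,a\rangle$ over a finite set of nonnegative integer vectors, called its *terms*. A source has one term, a max gate takes the union of the terms of its children, and a sum gate takes their pairwise sums. A *derivation* of a term is a tree that produces it, keeping one child at each max gate and both children at each sum gate.

Call $(i,1)$ the *leader* of group $i$. A *target* is a vector $t\in\{0,\dots,g\}^m$ with exactly $s_2$ nonzero entries and sum $s_1$. Let $e(t)$ be the indicator vector of the features $(i,r)$ with $r\le t_i$. Features and leaders of a term are counted with multiplicity.

**LEMMA 1.** *(a) An output term has at most $s_1$ features and at most $s_2$ leaders. It has at most $r$ features in the first $r$ positions of any group.*

*(b) An output term with exactly $s_1$ features and $s_2$ leaders vanishes on every group whose leader it lacks.*

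*(c) For every target $t$, the vector $e(t)$ is an output term.*

PROOF. An output term $x$ satisfies $\langle x,a\rangle\le\mathrm{OPT}(a)$ for all sorted $a$. For (a), take $a$ to be the indicator of all features, of all leaders, or of the first $r$ positions of one group.

For (b), let $x$ lack the leader of group $i$. Give a value $M>2s_1$ to the $s_2$ distinct leaders of $x$, value 2 to group $i$, and value 1 to all other features. Then $\mathrm{OPT}(a)\le Ms_2+s_1-s_2$, while $\langle x,a\rangle=Ms_2+s_1-s_2+\sum_rx_{i,r}$.

For (c), the support of $e(t)$ is the unique optimum at $a=e(t)$. Hence $\mathrm{OPT}(a)=\langle e(t),a\rangle$ on a nonempty open set of sorted inputs. At a generic point of this set, the maximizing term must be $e(t)$. □

A node $\alpha$ *splits a target $t$ at $x$* if $x\le e(t)$ is a term of $\alpha$, and $e(t)-x+x'$ is an output term for every term $x'$ of $\alpha$. Every node in a derivation of $e(t)$ splits $t$ at the term that it derives there. Call $\alpha$ *active* if it splits some target. For active $\alpha$, define:

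- $X_\alpha$, the groups whose leader occurs in some term of $\alpha$;
- $O_\alpha$, the groups that are nonzero in every target split by $\alpha$;
- $V_\alpha=X_\alpha\cup O_\alpha$;
- $E_{\alpha,i}$, the values $r\ge1$ for which $\alpha$ splits some target with $t_i=r$ at a term containing $(i,r)$.

Note that $|O_\alpha|\le s_2$ and that $X_\alpha$ grows along paths towards the output. If $\alpha$ is a sum gate with active children $\beta,\gamma$, then $X_\alpha$ is the disjoint union of $X_\beta$ and $X_\gamma$, because no output term repeats a leader.

**LEMMA 2.** *For each active $\alpha$ there are integers $j_\alpha,k_\alpha$ and maps $\varphi_{\alpha,i}$ from $\{0,\dots,g\}$ to itself with the following properties. Whenever $\alpha$ splits $t$ at $x$, the term $x$ has $j_\alpha$ leaders and $\varphi_{\alpha,i}(t_i)$ features of group $i$, and*

$$\sum_{i\in X_\alpha}I(t_i>0)=j_\alpha,\qquad\sum_{i=1}^m\varphi_{\alpha,i}(t_i)=k_\alpha.\tag{3}$$

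*Moreover, $\varphi_{\alpha,i}$ is injective on $E_{\alpha,i}$, and $\varphi_{\alpha,i}(r)=r\,I(i\in X_\alpha)$ for $i\notin O_\alpha$.*

PROOF. Let $\alpha$ split $t$ at $x$ and $t'$ at $x'$. Both $y=e(t)-x+x'$ and $y'=e(t')-x'+x$ are output terms. By Lemma 1(a), $x$ and $x'$ have the same number $k_\alpha$ of features and the same number $j_\alpha$ of leaders. In particular, Lemma 1(b) applies to $y$ and $y'$.

If $i\in X_\alpha$ and $t_i>0$, then $x$ contains the leader of $i$. Otherwise, substituting a term that contains this leader would repeat it. This proves the first equation.

Let $f$ and $f'$ be the numbers of features of group $i$ in $x$ and $x'$. If $t_i=t'_i=r$, then $y$ has $r-f+f'$ features in the first $r$ positions of the group. So $f'\le f$, and $f=f'$ by symmetry. This defines $\varphi_{\alpha,i}$ on the values that occur and gives the second equation.

If $t'_i<t_i=r$ and $x$ contains $(i,r)$, then $y$ has $r-f+f'$ features in the first $r-1$ positions. Hence $f'<f$, which proves injectivity.

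If $i\notin O_\alpha$, choose $t'$ with $t'_i=0$. On group $i$ we then have $y'=x$ and $y=e(t)-x$. Whichever of the two lacks the leader vanishes there, so $f=t_i\,I(i\in X_\alpha)$. On values that do not occur, extend $\varphi_{\alpha,i}$ by this formula if $i\notin O_\alpha$, and by zero otherwise. □

We call (3) *the equations of $\alpha$*. They involve only the coordinates in $V_\alpha$, and $E_{\alpha,i}$ is empty for $i\notin V_\alpha$.

## 4. LOWER BOUND ANALYSIS

The two terms of the main result come from separate theorems. Neither theorem needs (B).

**THEOREM 2.** *There is $C=C(\varepsilon)$ such that, if* (A) *holds and $s_2\ge K=2^{C\sqrt{\log s_1}}$, every pure dynamic program for SGSS has size at least $s_1^2s_2/K$.*

**THEOREM 3.** *There is $C=C(\varepsilon)$ such that, if* (A) *holds, $s_2\ge C$ and $m\ge8s_2^2$, every pure dynamic program for SGSS has size at least $ms_1/(C\log s_1)$.*

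These theorems and Theorem 1 give the main result, after enlarging $C$. Indeed, (B) implies $ms_1\ge\varepsilon ps_2$ and $g^2s_2^3\le s_1^2s_2/\varepsilon^2$. If $m<8s_2^2$, then $p\le8s_1^2/\varepsilon$, and Theorem 2 alone gives the lower bound.

We now explain the idea behind Theorem 2. Encode the state of a group by

$$\zeta(r)=I(r>0)+\iota r/g.$$

Apart from the groups in $O_\alpha$, the two equations (3) form one *complex* linear equation in the numbers $\zeta(t_i)$. Let the numbers of selected and unselected groups both be of order $m$. We show that, for each of a family of product distributions, about $m^2g^2$ useful gates have sets $X_\alpha$ with a large common subset. The next lemma shifts the means so that only about a $1/m$ fraction of the circuit can be useful in this way. The size is then about $m^3g^2$.

The lemma adapts the product maximization in Ortega-Moreno's proof [18] of Ball's complex plank theorem [5].

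**LEMMA 3.** *Let $X_1,\dots,X_N\subseteq[m]$, $z_1,\dots,z_N\in\mathbb C$, $0<\rho\le1$, $w\ge1$ and $0<b\le m/2$. There is $u\in\mathbb C^m$, with $\sum_iu_i=0$ and all $|u_i|\le\rho$, such that every $Y\subseteq[m]$ with $|Y|\ge b$ satisfies*

$$\#\{\alpha:\ Y\subseteq X_\alpha,\ |X_\alpha|\le m/2,\ |u(X_\alpha)-z_\alpha|\le w\}\le\frac{288Nw^2\ln(1+m)}{\rho^2b^2}.$$

PROOF. Put $\lambda=4N\ln(1+m)/(\rho^2b)$. Subject to the stated constraints, let $u$ maximize

$$\Phi(u)=\sum_\alpha\ln\big(|u(X_\alpha)-z_\alpha|^2+w^2\big)-\lambda\|u\|_2^2.$$

Since $|u(X_\alpha)|\le m$ and $w\ge1$, each logarithm exceeds its value at $0$ by at most $2\ln(1+m)$. From $\Phi(u)\ge\Phi(0)$ we get $\|u\|_2^2\le\rho^2b/2$. Hence $J=\{i:|u_i|<\rho\}$ omits at most $b/2\le m/4$ indices.

Put $Y'=Y\cap J$ and $v=\mathbf 1_{Y'}-(|Y'|/|J|)\mathbf 1_J$. Then $|Y'|\ge b/2$ and $\|v\|_2^2\le|Y'|$. The vector $u+\xi v$ is feasible for all small complex $\xi$, so the Laplacian of $\xi\mapsto\Phi(u+\xi v)$ is nonpositive at $0$. This reads

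$$\sum_\alpha\frac{w^2\,v(X_\alpha)^2}{(|u(X_\alpha)-z_\alpha|^2+w^2)^2}\le\lambda\|v\|_2^2\le\lambda|Y'|.$$

An index counted in the lemma has $v(X_\alpha)\ge|Y'|/3$, and so contributes at least $|Y'|^2/(36w^2)$. There are therefore at most $72w^2\lambda/b$ such indices. □

**Remark 2.** For $g=2$, $s_2=m/2$ and $s_1=3m/4$, the proof of Theorem 2 uses correctness only through Lemma 1. It therefore also shows that monotone arithmetic circuits for the coefficient of $\xi^{m/4}\eta^{m/4}$ in $\prod_{i=1}^m(1+x_i\xi+y_i\eta)$ need $m^{3-o(1)}$ gates. To see this, replace $(+,\times)$ by $(\max,+)$, positive constants by 0, $x_i$ by $CH(i,1)$ and $y_i$ by $CH(i,2)$. The output terms are then exactly the vectors $e(t)$.

## 5. CONCLUSIONS

We have studied how far the recursion for sparse group hard thresholding can be shortened using only maxima and additions. Under (A), (B) and $s_2\ge2^{C\sqrt{\log s_1}}$, the answer is $(p+s_1^2)s_2$ up to $p^{o(1)}$. In this range, when a constant fraction of the features is selected, any polynomial speedup must leave the model, for instance by branching on the data or by allowing random errors. We have not removed the factor $K$. Our bounds also need not match when the selected groups are very sparse, so that (B) fails.

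# APPENDIX

## A. PROBABILITY ESTIMATES

From now on, $C$ and all implied constants depend only on $\varepsilon$ and may change between occurrences. The hypotheses of both lower bounds let us assume that $s_1$ and $s_2$ are large.

Put $\tau=s_1/s_2$. By setting trailing variables to zero, we replace $g$ by $\min\{g,\lceil2\tau\rceil\}$. This preserves (A) and gives

$$2\le g\le3\tau,\qquad\tau-1\ge\varepsilon\tau/2\ge\varepsilon g/6,\qquad g-\tau\ge\varepsilon g/2.\tag{4}$$

Let $N$ be the number of nodes, which is at most twice the size plus one. Put $\rho=\varepsilon^2/300$ and $\Lambda=\lceil C_1\log s_1\rceil$, with $C_1=C_1(\varepsilon)$ sufficiently large.

Let $h=\lfloor g/2\rfloor$, and let $\nu$ be the law of $y(r+h\sigma)$, where $y,\sigma$ are fair bits and $r$ is uniform on $[h]$, all independent. A law on $\{0,\dots,g\}$ is *regular* if it has the form $\rho\nu+(1-\rho)\nu'$ for a law $\nu'$, and gives each nonzero value probability at most $6/(\varepsilon g)$. The law $\nu$ itself is regular.

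**LEMMA 4.** *Let $t_1,\dots,t_n$ be independent with regular laws, where $n\ge\Lambda$. The pair $(\sum_iI(t_i>0),\sum_it_i)$ takes each value with probability at most $C/(ng)$. If its mean is an integer pair, it equals its mean with probability at least $1/(Cng)$.*

PROOF. Call a coordinate *free* if it is drawn from the component $\rho\nu$. Let $n_0$ coordinates be free, of which $n_1$ are nonzero. By Chernoff's bound, $n_0\ge n_1\ge\rho n/4$ except with probability $e^{-\rho n/16}\le1/(ng)$.

Condition on the set of free coordinates and on the values of the others. A prescribed count determines $n_1$, which has that value with probability at most $n_0^{-1/2}$. Now fix the bits $y$ and all but one of the $n_1$ relevant variables $r$. The prescribed sum determines the last $r$, by reduction modulo $h$, and then determines the sum of the relevant bits $\sigma$. This has probability at most $1/(h\sqrt{n_1})$, and the upper bound follows.

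For the lower bound, use the same first conditioning. By Chebyshev's inequality, with probability at least $1/2$ we have $n_0\ge\rho n/4$, and the conditional means of the count and the sum are within $2\sqrt n$ and $2g\sqrt n$ of their means. The required $n_1$ is then $n_0/2+O(\sqrt n)$, and it occurs with probability $\Omega(n^{-1/2})$ by Stirling's formula. The required sum of the free coordinates is $n_1(2h+1)/2+O(h\sqrt n)$.

With probability at least $1/2$, the first $n_1-1$ relevant variables $r$ sum to within $h\sqrt n$ of their mean. The last one has the right residue with probability $1/h$. The required sum of the bits $\sigma$ is then an integer $n_1/2+O(\sqrt n)$, which occurs with probability $\Omega(n^{-1/2})$. □

Let $\mathcal E(\alpha,i)$ be the event that $t$ solves the equations of $\alpha$ and $t_i\in E_{\alpha,i}$.

**LEMMA 5.** *Let $t$ have independent regular coordinates. Let $\alpha$ be active, $i\in V_\alpha$, $O\supseteq O_\alpha$ and $A\ge\max\{|O|,\Lambda\}$. For one of the sets $D=\{i\}$ and $D=X_\alpha\setminus O$,*

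$$\Pr\big[\mathcal E(\alpha,i)\mid(t_j)_{j\notin D}\big]\le\frac{CA}{g|V_\alpha|}.$$

PROOF. If $|V_\alpha|\le2A$, take $D=\{i\}$. By the injectivity in Lemma 2, at most one value of $t_i$ works, and that value is nonzero. Otherwise take $D=X_\alpha\setminus O=V_\alpha\setminus O$, so that $|D|\ge|V_\alpha|/2\ge\Lambda$. The equations prescribe the count and the sum on $D$, and Lemma 4 applies. □

## B. PROOF OF THEOREM 2

PROOF. By setting whole groups to zero, assume $m\le2s_2$. Then $s_1\le mg\le6s_1$. We may also assume $N\le3s_1^3$. Put

$$c=\lceil\sqrt{\log s_1}\,\rceil,\qquad b=m/16^{c+1},\qquad w=2\sqrt{m\Lambda}.$$

Since $m\ge K$, a large enough constant in $K$ ensures $b\ge4c\Lambda$ and $m\ge576\Lambda$.

**Step 1. Laws with prescribed means.** Put $z_0=(s_2+\iota s_1/g)/m$. We claim that every $z$ with $|z-z_0|\le\rho$ is the mean of $\zeta$ under some regular law.

Let $d=\lceil\varepsilon g/6\rceil$, and let $\tau_-$ and $\tau_+$ be the means of the uniform laws on $\{1,\dots,d\}$ and $\{g-d+1,\dots,g\}$. By (4), $\tau-\tau_-\ge\varepsilon g/12$ and $\tau_+-\tau\ge5\varepsilon g/12$. Mixtures of these two laws and the point mass at 0 realize, as means of $\zeta$, the triangle with vertices $0$ and $1+\iota\tau_\pm/g$.

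The point $z_0=(s_2/m)(1+\iota\tau/g)$ has barycentric coordinates at least $\varepsilon/24$. The triangle has area at least $\varepsilon/4$ and sides at most $\sqrt2$, so its altitudes are at least $\varepsilon/3$. It therefore contains the disc of radius $4\rho$ about $z_0$.

If $z_\nu$ is the mean of $\zeta$ under $\nu$, then $(z-\rho z_\nu)/(1-\rho)$ lies in this disc. Let $\nu'$ be the corresponding mixture. Then $\rho\nu+(1-\rho)\nu'$ is regular and has the required mean.

**Step 2. The hard distribution.** Apply Lemma 3 to the active nodes, with

$$z_\alpha=j_\alpha+\iota k_\alpha/g-|X_\alpha|z_0.$$

Call $\alpha$ *near* if $|X_\alpha|\le m/2$ and $|u(X_\alpha)-z_\alpha|\le w$. Any set of at least $b$ groups is contained in $X_\alpha$ for at most

$$\Delta=CNm\Lambda^2/b^2\tag{5}$$

near nodes $\alpha$.

Draw the $t_i$ independently from regular laws with $\mathbb E\,\zeta(t_i)=z_0+u_i$. Call $t$ *good* if:

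- $t$ is a target;
- for every active $\alpha$ with $|O_\alpha|>\Lambda$, some $i\in O_\alpha$ has $t_i=0$;
- for every active $\alpha$, $\big|\sum_{i\in X_\alpha}(\zeta(t_i)-z_0-u_i)\big|\le\sqrt{m\Lambda}$.

Since $\sum_iu_i=0$, Lemma 4 gives the first property probability at least $1/(Cs_1)$. The second fails with probability at most $N(1-\rho/2)^\Lambda$. By Hoeffding's inequality, the third fails with probability at most $4Ne^{-\Lambda}$. Hence $t$ is good with probability at least $s_1^{-2}$.

Suppose that $\alpha$ splits a good $t$. Then $|O_\alpha|\le\Lambda$, so by Lemma 2 the sum $\sum_{i\in X_\alpha}\zeta(t_i)$ is within $\Lambda$ of $j_\alpha+\iota k_\alpha/g$. The third property gives $|u(X_\alpha)-z_\alpha|\le w$, and its real part gives $j_\alpha\ge|X_\alpha|/3-\sqrt{m\Lambda}$. Thus $\alpha$ is near whenever $j_\alpha\le m/8$.

**Step 3. A good target obeys many chains.** For each sum gate with active children, call the child with the larger value of $j$ *heavy* and the other *light*, breaking ties once and for all.

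A *chain* is a tuple $(\alpha_0;\alpha_1,i_1;\dots;\alpha_c,i_c)$. Here $\alpha_0$ is active with $|X_{\alpha_0}|\ge b$. For $l\ge1$, the node $\alpha_l$ is a near sum gate with heavy child $\beta_l$ and light child $\gamma_l$, and:

1. $|O_{\beta_l}|\le\Lambda$ and $|O_{\gamma_l}|\le\Lambda$;
2. $X_{\alpha_{l-1}}\subseteq X_{\beta_l}$ and $|X_{\beta_l}\setminus X_{\alpha_{l-1}}|\ge2b$;
3. $i_l\in V_{\gamma_l}$, and $i_l\notin V_{\gamma_{l'}}$ for $l'<l$.

A vector $t$ *obeys* the chain if, for every $l\ge1$, it solves the equations of $\beta_l$ and the event $\mathcal E(\gamma_l,i_l)$ holds. We claim that a good $t$ obeys at least $b^c$ chains.

Take a derivation of $e(t)$ and descend from the output, choosing the heavy child at each sum gate. The number $j_\alpha$ falls from $s_2\ge m/2$ to at most 1, and loses at most half of its value in each step. So the path contains nodes $\eta_0,\dots,\eta_{2c}$, from bottom to top, with

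$$4^qb\le j_{\eta_q}<2\cdot4^qb\le m/8.$$

By (3), each set $X_{\eta_q}\setminus X_{\eta_{q-1}}$ contains at least $2b$ groups on which $t$ is nonzero.

Set $\alpha_0=\eta_0$. For $l=1,\dots,c$, choose such a group $i_l\in X_{\eta_{2l}}\setminus X_{\eta_{2l-1}}$ outside the sets $O_{\eta_{2l}}$, $O_{\eta_{2l-1}}$ and $O_{\gamma_1},\dots,O_{\gamma_{l-1}}$. There are at least $2b-(c+1)\Lambda\ge b$ choices.

By Lemma 2, the feature $(i_l,t_{i_l})$ occurs in the term derived at $\eta_{2l}$ and not in the term derived at $\eta_{2l-1}$. It therefore enters through the light child $\gamma_l$ of a sum gate $\alpha_l$ that lies above $\eta_{2l-1}$ and not above $\eta_{2l}$. So $\mathcal E(\gamma_l,i_l)$ holds, and in particular $i_l\in V_{\gamma_l}$.

Nearness and condition 1 follow from Step 2. Conditions 2 and 3 follow from the choice of $i_l$ and the inclusions

$$X_{\gamma_{l'}}\subseteq X_{\alpha_{l-1}}\subseteq X_{\eta_{2l-2}}\subseteq X_{\eta_{2l-1}}\subseteq X_{\beta_l}\qquad(l'<l).$$

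This proves the claim.

**Step 4. Each chain is unlikely.** Fix a chain. Let $O$ be the union of all its sets $O_{\beta_l}$ and $O_{\gamma_l}$, so that $|O|\le2c\Lambda$. We attach a block of coordinates to each of its $2c$ events, and bound the probability of the event given all coordinates outside the block.

- For $\mathcal E(\gamma_l,i_l)$, use the block of Lemma 5 with $A=2c\Lambda$. The bound is $Cc\Lambda/(g|V_{\gamma_l}|)$.
- For the equations of $\beta_l$, use $P_l=X_{\beta_l}\setminus(X_{\alpha_{l-1}}\cup O)$. Since $|P_l|\ge b$, Lemma 4 gives the bound $C/(bg)$.

Order the events as $\gamma_1,\dots,\gamma_c,\beta_1,\dots,\beta_c$. No event depends on a later block. For a block $\{i_l\}$, this is condition 3. All other blocks avoid $O$. The sets $X_{\gamma_l}$ are pairwise disjoint, and $P_l$ avoids every $X_{\gamma_{l'}}$ as well as every $X_{\beta_{l'}}$ with $l'<l$. Integrating out the blocks in reverse order gives

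$$\Pr[t\text{ obeys the chain}]\le\prod_{l=1}^c\frac{Cc\Lambda}{bg^2|V_{\gamma_l}|}.$$

**Step 5. Counting.** There are at most $N$ choices of $\alpha_0$. Given $\alpha_0$, each $\alpha_l$ is near and satisfies $X_{\alpha_l}\supseteq X_{\alpha_0}$, so it has at most $\Delta$ choices. Then $i_l$ has at most $|V_{\gamma_l}|$ choices. Comparing the two estimates for the expected number of obeyed chains, we obtain

$$s_1^{-2}\,b^c\le N\Big(\frac{Cc\Lambda\Delta}{bg^2}\Big)^c.$$

Take $c$th roots, and use (5) and $N\le3s_1^3$:

$$N\ge\frac{b^4g^2}{Cc\Lambda^3m\,(3s_1^5)^{1/c}}=m^3g^2\,2^{-O(\sqrt{\log s_1})}.$$

Since $m^3g^2\ge s_1^2s_2$, the theorem follows. □

## C. PROOF OF THEOREM 3

The next lemma is a fixed-cardinality variant of known bounds on covering the cube by hyperplanes of large support [17, 10]. We use Gottlieb's theorem [8]: on a ground set of size at least $2d+1$, the inclusion matrix of $d$-subsets (rows) in $(d+1)$-subsets (columns) has linearly independent rows over $\mathbb R$.

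**LEMMA 6.** *Let $X_1,\dots,X_n\subseteq\Omega$, where each $X_q$ and each $\Omega\setminus X_q$ has more than $16n$ elements. For any numbers $c_1,\dots,c_n$ and any integer $f$ with $n\le f\le|\Omega|-n$, some $F\subseteq\Omega$ of size $f$ has $|F\cap X_q|\ne c_q$ for all $q$.*

PROOF. Assume $n\ge1$. Pair the elements at random, leaving one fixed element out if $|\Omega|$ is odd. For fixed $q$, reveal in turn the partners of $8n$ still unpaired elements on the smaller side of the partition given by $X_q$. Each pair crosses the partition with conditional probability at least $1/2$. Fewer than $2n$ pairs cross with probability at most $e^{-n}$. So some pairing $\{(x_l,y_l)\}$ has at least $2n$ crossing pairs for every $q$.

Put $L_q=\sum_l\big(I(x_l\in X_q)-I(y_l\in X_q)\big)\xi_l$. Modulo the squares $\xi_l^2$, multiplication by $L_q$ is injective in every degree below $n$. To see this, group the monomials by their part outside the support of $L_q$, change signs of variables, and apply Gottlieb's theorem. Hence $\prod_qL_q$ contains a squarefree monomial of degree $n$.

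Take the $n$ pairs of this monomial. Let $F$ consist of $f-n$ fixed elements outside them, together with $x_l$ or $y_l$ according as $\xi_l=1$ or $0$. Then $\prod_q(|F\cap X_q|-c_q)$ is a polynomial of degree at most $n$ in $n$ variables. Its alternating sum over $\{0,1\}^n$ is, up to sign, the nonzero coefficient of that monomial. So it is nonzero at some point. □

PROOF OF THEOREM 3. Draw $\theta\in\{0,\dots,g\}^m$ with independent coordinates of law $\nu$, and let $U$ be its support. Call an active node $\alpha$ *live for $i$* if $\mathcal E(\alpha,i)$ holds for $\theta$ and $O_\alpha\subseteq U$. Let $H_i$ be the set of active gates with a child that is live for $i$.

**Step 1. A node is live for few groups.** If $|O_\alpha|\le\Lambda$, then by Lemma 5 the node $\alpha$ is live for at most $C\Lambda/g$ groups in expectation. If $|O_\alpha|>\Lambda$, it is live for some group with probability at most $2^{-\Lambda}$, and then for at most $|U\cap V_\alpha|\le2s_2$ groups. The same bound follows. We can thus fix $\theta$ with

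$$|U|\ge m/4,\qquad\sum_i|H_i|\le CN\Lambda/g.\tag{6}$$

Put $R=\lfloor\varepsilon s_2/24\rfloor\ge1$. We will show that at most $s_2^2$ groups $i\in U$ have $|H_i|\le R$. Since $m\ge8s_2^2$, (6) then gives $CN\Lambda/g\ge Rm/8$. This proves the theorem, because $gs_2\ge s_1$.

Suppose that there are more such groups. For each of them, let $Z_i$ be the union, over $\alpha\in H_i$, of $O_\alpha$ and of those sets among $U\cap X_\alpha$ and $U\setminus X_\alpha$ that have at most $s_2$ elements. Then $|Z_i|\le3Rs_2$. Since $6Rs_2+1\le s_2^2$, counting pairs gives two distinct such groups $i,i'$ with $i'\notin Z_i$ and $i\notin Z_{i'}$. Put $H=H_i\cup H_{i'}$, so that $|H|\le2R$.

**Step 2. An obstructing target.** The *sides* of $\alpha\in H$ are $X_\alpha$ and $[m]\setminus X_\alpha$. Start with $Z=\{i,i'\}\cup\bigcup_{\alpha\in H}O_\alpha$. While some side has between 1 and $32R$ elements outside $Z$, add that side to $Z$. At the end,

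$$|Z|\le2+2Rs_2+128R^2\le s_2^2.$$

Call $\alpha\in H$ *narrow* if one of its sides, denoted $Y_\alpha$, lies in $Z$. Every other $\alpha\in H$ has more than $32R$ elements outside $Z$ on each side. For narrow $\alpha$, any target split by $\alpha$ has a fixed number $n_\alpha$ of nonzero coordinates in $Y_\alpha$, namely $j_\alpha$ or $s_2-j_\alpha$.

Start with $B=\{i,i'\}$. While some narrow $\alpha$ has $|B\cap Y_\alpha|=n_\alpha$ and $U\cap Y_\alpha\not\subseteq B$, add a new element of $U\cap Y_\alpha$ to $B$. Each $\alpha$ causes at most one addition. So $B\subseteq U\cap Z$ and $|B|\le2R+2\le\varepsilon s_2/6$.

By Lemma 6, there is $F\subseteq[m]\setminus Z$ of size $s_2-|B|$ such that $|(B\cup F)\cap X_\alpha|\ne j_\alpha$ for every $\alpha\in H$ that is not narrow. By (4), $\theta(B)\le\varepsilon s_1/2\le s_1-s_2$. By (A), $g|F|\ge(1-\varepsilon/6)(1+\varepsilon)s_1\ge s_1$. Hence

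$$|F|\le s_1-\theta(B)\le g|F|,$$

and there is a target $t$ with support $B\cup F$ that agrees with $\theta$ on $B$.

**Step 3. The target has no derivation.** Consider a derivation of $e(t)$. By construction, any $\alpha\in H$ that occurs in it is narrow and has $U\cap Y_\alpha\subseteq B$. Call such a gate *low* if $Y_\alpha=X_\alpha$, and *high* otherwise. For a low gate we have $X_\alpha\subseteq Z$, $U\cap X_\alpha\subseteq B$ and $O_\alpha\subseteq Z\cap(B\cup F)=B$. So $t$ and $\theta$ agree on $V_\alpha$, and $O_\alpha\subseteq U$.

The derivation has a unique leaf labelled $(i,\theta_i)$. This source splits every target whose $i$th entry is at least $\theta_i$. Permuting the other groups shows that its set $V$ is $\{i\}$, so it is live for $i$.

Walk up from this leaf. The parent of a node that is live for $i$ belongs to $H_i$, and if that parent is low, it is again live for $i$. The output is not low, because its set $X$ is $[m]$. The walk therefore passes through low gates of $H_i$ until it reaches a high gate $\eta\in H_i$.

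Recall that $i'\in U\setminus Z_i$. For each low gate $\alpha$ on the walk, $U\cap X_\alpha$ and $O_\alpha$ lie in $Z_i$, so $i'\notin V_\alpha$. For the high gate, $U\setminus X_\eta$ and $O_\eta$ lie in $Z_i$, so $i'\in X_\eta\setminus O_\eta$. By Lemma 2, $\eta$ is the first node on the walk whose derived term contains $(i',\theta_{i'})$. It is thus the lowest common ancestor of the leaves $(i,\theta_i)$ and $(i',\theta_{i'})$.

The same argument applies to the walk from the second leaf. So $\eta$ is a sum gate, and each of its children is a low gate or one of these two leaves. This gives $X_\eta\subseteq Z$. But $\eta$ is high, so also $[m]\setminus X_\eta\subseteq Z$. This contradicts $|Z|<m$. □
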